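# Distributional Alignment of LLMs with Latent Human Rewards: Minimax Rates under Repeated Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alignment via Optimal Transport (AOT) penalizes violations of first order stochastic dominance between rewards that the model itself computes. We ask how many labels are needed to control such violations for the unobserved human reward, prompt by prompt. The reward is an arbitrary bounded function. Labels are independent Bernoulli ratings or Bradley–Terry comparisons, and a response may be labeled repeatedly. Consider finite policy classes $\mathcal H$ whose density ratios to the reference have second moment at most $\chi$, and the cost $(-z)_+^p$ with $1\le p\le2$. For $4\le\chi\le|\mathcal H|$ and $n\ge\chi\log|\mathcal H|$ labels collected in $k$ rounds, the minimax excess violation of a policy selected from $\mathcal H$ is, up to logarithmic factors,
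$$\Big(\frac{\chi\log|\mathcal H|}{n}\Big)^{\min\left\{\frac12,\ p\,\frac{2^k-1}{2^{k+1}-1}\right\}}.$$
Thus one offline round attains the parametric rate exactly when $p\ge3/2$, and no fixed number of rounds attains it for the hinge. One round also suffices for the logistic, squared hinge and least squares costs of AOT. With only one label per response, no method is uniformly consistent for the power costs.

## 1 Introduction

Preference alignment adjusts a Large Language Model (LLM) so that people prefer its responses to those of a reference model. Methods such as DPO (Rafailov et al., 2023) and KTO (Ethayarajh et al., 2024) optimize an average over examples, and an average can improve while the worst responses deteriorate. Melnyk et al. (2024) proposed to require improvement at every quantile, that is, First order Stochastic Dominance (FSD). Their method, AOT, measures the violation of FSD by a one-dimensional optimal transport cost. They proved that the excess violation of its empirical minimizer decays as $n^{-1/2}$.

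That theorem concerns log-likelihood ratios of the policy, which are observed exactly. The corresponding question about people is whether the *human* reward of the responses generated by the policy dominates that of the reference. This reward is seen only through noisy bits, and noise distorts quantiles even when it preserves means. Dominance should also hold at each prompt, since gains on some prompts can hide losses on others. The direct approach measures $\varepsilon^{-2}$ responses to precision $\varepsilon$ at each of $\varepsilon^{-2}$ prompts, and so spends $\varepsilon^{-6}$ labels for accuracy $\varepsilon$.

In this paper we determine the label complexity of this problem, up to logarithmic factors and without a reward model. We assume a bounded reward, independent and repeatable labels, and a finite class $\mathcal H$ with coverage $\chi$. Put
$$\alpha_k=\frac{2^k-1}{2^{k+1}-1},\qquad \rho=\rho(k,p)=\min\Big\{\frac12,\ p\,\alpha_k\Big\}.$$
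For convex costs of order $p$ (Definition 2), $k$ rounds of feedback give excess violation $\tilde O\big((\chi\log|\mathcal H|/n)^\rho\big)$ (Theorem 1). For the cost $(-z)_+^p$, no rule that selects a policy from $\mathcal H$ does better in the worst case, even when $\mathcal H$ contains an exactly dominating policy (Theorem 2).

| Exponent $\rho$ | $k=1$ (offline) | $k=2$ | $k=3$ |
|---|---|---|---|
| hinge, $p=1$ | $1/3$ | $3/7$ | $7/15$ |
| $p=5/4$ | $5/12$ | $1/2$ | $1/2$ |
| $3/2\le p\le2$ | $1/2$ | $1/2$ | $1/2$ |

For the smooth costs used in AOT, the parametric rate therefore extends to the human reward, per prompt, with a single offline dataset. That dataset must label some responses many times (Proposition 1).

Optimization under dominance constraints has been studied with observed or modeled outcomes (Dai et al., 2023; Cen et al., 2024; Chittepu et al., 2026). For latent means, Tian et al. (2017) and Vinayak et al. (2019) recover the distribution of a population of coins from a fixed number of flips per coin, and the preprint *Replication Counts* treats the numbers of flips as design variables. Lee and Valiant (2021) and Wang et al. (2022) estimate individual functionals of one population adaptively.

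The closest upper bounds we know are those of Giles and Haji-Ali (2019). They combine multilevel Monte Carlo (Giles, 2008; Bujok et al., 2015) with the adaptive sampling of Broadie et al. (2011) to estimate a tail probability or a CVaR at cost $\tilde O(\varepsilon^{-2})$ under density assumptions. We use both ideas. The closest result on rounds is a doubly logarithmic batch threshold for goodness-of-fit testing, due to Dewasurendra (2026) as reported in *Replication Counts*. Our exponents $2-2^{1-j}$ are familiar from batched bandits (Perchet et al., 2016), and our lower bound uses moment-matching priors (Lepski et al., 1999; Cai and Low, 2011). Our contribution is the rate for policy learning under a transport cost, jointly in the cost, the number of rounds, the coverage and the class size, with no regularity of the reward distributions.

## 2 Distributional Preference for the Human Reward

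**Violation of Dominance.** Write $F_\nu$ and $Q_\nu$ for the distribution and quantile functions of a law $\nu$ on $\mathbb R$. We say that $\nu$ dominates $\nu'$ if $Q_\nu\ge Q_{\nu'}$. For convex $h$, the optimal transport cost is
$$\mathsf{OT}_h(\nu,\nu')=\int_0^1h\big(Q_\nu(\tau)-Q_{\nu'}(\tau)\big)\,d\tau .$$
Let $X$ be a random prompt and let $r:\mathcal X\times\mathcal Y\to[0,1]$ be an unknown measurable reward. Let $\nu_x^\pi$ be the law of $r(x,Y)$ when $Y\sim\pi(\cdot|x)$.

**Definition 1 (Human Dominance Violation).** The violation of $\pi$ relative to the reference $\pi_{\rm ref}$ is
$$\mathcal L_h(\pi)=\mathbb E_X\,\mathsf{OT}_h\big(\nu_X^\pi,\nu_X^{\pi_{\rm ref}}\big).$$

For $h(z)=(-z)_+^p$, the violation vanishes exactly when $\pi$ dominates the reference at almost every prompt. By Jensen's inequality, the shortfall in any nondecreasing 1-Lipschitz utility of the reward, averaged over prompts, is at most $\mathcal L_h(\pi)^{1/p}$. A given violation thus certifies more when $p$ is smaller.

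**Definition 2 (Order of a Cost).** Every convex $\Lambda$-Lipschitz function $h:[-1,1]\to\mathbb R$ has order $1$. It has order $p\in(1,2]$ if also $h'$ is absolutely continuous and $h''(z)\le\Lambda|z-z_0|^{p-2}$ almost everywhere, for some $z_0\in[-1,1]$.

The costs $(-z)_+^p$ and $|z|^p$ have order $p$. The costs $\log(1+e^{-\beta z})$, $(\beta-z)_+^2$ and $(\beta-z)^2$ have order $2$.

**Unpaired and Paired Feedback.** In the *unpaired* model, a query $(x,y)$ returns a bit with mean $r(x,y)$. In the *paired* model, a query $(x,y,y')$ returns a bit with mean $\sigma(r(x,y)-r(x,y'))$, where $\sigma$ is the logistic function. Each answer uses fresh randomness, including when a query is repeated.

**Definition 3 (Protocol).** An $(n,k)$-protocol submits $k$ batches of queries, with at most $n$ queries in total on every run. Each batch may depend on the answers to earlier batches. Sampling prompts and responses, and evaluating the policies, are free.

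## 3 A Multilevel Estimator via Local Optimal Transport

The estimator avoids recovering the reward distributions. It examines a random pair of short reward intervals at a random prompt, and concentrates its labels on the responses that may fall in them.

Let $h$ have order $p$. Let $w_\pi=d\pi/d\pi_{\rm ref}$, and let $\chi\ge1$ bound its second moment under the reference. Fix an integer $J\ge k$ with $N=4^J\ge\chi$. Let $\lambda_0$ be the smallest integer power of two that is at least $(\chi/N)^{\alpha_k}$, so that $2^{-J}\le\lambda_0\le1$. Put
$$\kappa(\lambda)=\lambda^{-1/(2^k-1)}.$$
Throughout, $C$ and $c$ denote positive constants depending only on $p$ and $\Lambda$.

**Splitting the Cost by Scale.** For $\lambda\le1$, a *$\lambda$-bump* is a function $g:\mathbb R\to[0,1/\lambda]$ that vanishes outside an interval $[s,s+\lambda]\subset[-1,2]$. It defines the convex 1-Lipschitz cost $h_g(z)=\int(u-z)_+\,g(u)\,du$.

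**Lemma 1.** *There are a number $c_0$ and at most $2J+4$ triples $(a_i,\lambda_i,g_i)$, where $\lambda_i\in[\lambda_0,1]$, $|a_i|\le C\lambda_i^{p-1}$ and $g_i$ is a random $\lambda_i$-bump, such that*
$$\sup_{[-1,1]}\Big|h-c_0-\sum_ia_i\,\mathbb E\,h_{g_i}\Big|\le C\lambda_0^p .$$

**Localizing the Transport.** Given a $\lambda$-bump $g$ on $[s,s+\lambda]$ and $t\in\mathbb R$, define the windows $I=[t,t+\lambda]$ and $I'=[t-s-\lambda,\,t-s+\lambda]$. Set
$$\Psi(F,G)=\frac1\lambda\int_I\int_{I'}\big(F(u)-G(v)\big)_+\,g(u-v)\,dv\,du .$$
Let $\|f\|_I=\lambda^{-1}\sup_{[a,b]\subset I}\big|\int_a^bf\big|$. Define $\|f\|_{I'}$ with the same factor $\lambda^{-1}$, and let $\|f\|$ be the larger of the two. On either window, let $f^\uparrow$ be the isotonic regression of $f$, that is, the derivative of the greatest convex minorant of its primitive.

**Lemma 2.**

1. *For laws $\nu,\nu'$ on $[-1,1]$ and $t$ uniform on $[-2,3]$, we have $\Psi(F_\nu,F_{\nu'})\in[0,1]$ and $\mathsf{OT}_{h_g}(\nu,\nu')=5\,\mathbb E_t\Psi(F_\nu,F_{\nu'})$.*
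2. *For bounded nondecreasing $F,G$ and bounded measurable $\hat F,\hat G$,*
$$\big|\Psi(\hat F^\uparrow,\hat G^\uparrow)-\Psi(F,G)\big|\le12\|\hat F-F\|_I+12\|\hat G-G\|_{I'} .$$

Part 2 involves only integrals of the distribution functions. This is why smooth costs, which have most of their weight on wide windows, need fewer rounds.

**Measuring a Reward.** Fix a triple of Lemma 1 and write $\lambda=\lambda_i$. A *site* $\xi=(x,y_0,g,t)$ consists of a random prompt $x$ with an anchor $y_0\sim\pi_{\rm ref}(\cdot|x)$, an independent copy $g$ of $g_i$, and an independent $t$ uniform on $[-2,3]$. Put $W=I\cup I'$.

Let $z(y)=r(x,y)$ in the unpaired model, and $z(y)=r(x,y)-r(x,y_0)$ in the paired model. To *measure $y$ at precision* $\eta\in[2^{-J},1]$, request $\lceil C_0J\eta^{-2}\rceil$ fresh labels of $y$, against $y_0$ in the paired model. Average them, apply $\sigma^{-1}$ in the paired model, and round to the nearest point of $2^{-J}\mathbb Z\cap[-1,1]$. Here $C_0$ is a large constant. Write $R_j$ for a measurement at precision $2^{-j}$, with $R_0=0$.

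**Screening in $k$ Rounds.** For $1\le j\le J$, put
$$\mu=\max(\lambda,2^{-j}),\qquad v_j=4^{-j}/\mu,\qquad A=\kappa(\mu)/\mu,\qquad \eta_l=A^{-(1-2^{-l})}.$$
Then
$$1=\eta_0\ge\dots\ge\eta_k=\mu,\qquad \eta_{l-1}=A\eta_l^2. \tag{1}$$
A *probe of level $j$* draws $y\sim\pi_{\rm ref}(\cdot|x)$. In each round $l<k$, it measures $y$ at precision $\eta_l$, and drops $y$ if the result is farther than $3\eta_l$ from $W$. A dropped response gives $\Delta_j=0$. Otherwise the probe measures $R_{j-1}$ and $R_j$ in round $k$ and returns
$$\Delta_j(u)=\mathbb 1\{R_j\le u\}-\mathbb 1\{R_{j-1}\le u\}.$$

An *experiment of size $m\ge1$* at a site runs $n_j=\lceil mv_j\rceil$ independent probes of every level $j\le J$ with $mv_j\ge1$. It yields
$$\hat F^\pi(u)=\mathbb 1\{u\ge0\}+\sum_{j}\frac1{n_j}\sum_{e=1}^{n_j}w_\pi(x,y_{j,e})\,\Delta_{j,e}(u),\qquad Z_m=\Psi\big((\hat F^\pi)^\uparrow,(\hat F^{\pi_{\rm ref}})^\uparrow\big).$$

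**Computational Algorithm.** All experiments below run in parallel, so the procedure has $k$ rounds.

1. For each triple $i$, let $M_i$ be the largest power of two not exceeding $N/\kappa(\lambda_i)$.
2. For each $m\in\{1,2,4,\dots,M_i\}$, draw $M_i/m$ independent sites. At each site, run experiments of sizes $m$ and $m/2$, with the convention $Z_{1/2}=0$.
3. Let $S_{i,m}(\pi)$ be the average of $Z_m-Z_{m/2}$ over these sites, and put
$$\tilde{\mathcal L}(\pi)=c_0+5\sum_ia_i\sum_mS_{i,m}(\pi).$$
4. Let $\hat{\mathcal L}(\pi)$ be the median of $B$ independent runs of steps 1–3. A run that is about to exceed $n/B$ labels stops and returns $0$.

The same labels serve every policy. The values of $B$ and $J$ are chosen in Appendix C.

## 4 Statistical Analysis

**Assumption 1 (Cost).** The cost $h$ has order $p\in[1,2]$.

**Assumption 2 (Policy Class).** The class $\mathcal H$ is finite. Every $\pi\in\mathcal H$ has a density $w_\pi$ with $\mathbb E\,w_\pi(X,Y)^2\le\chi$, where $Y\sim\pi_{\rm ref}(\cdot|X)$.

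**Theorem 1 (Label Complexity of Human Dominance Violation).** *Under Assumptions 1 and 2, in either feedback model, for all $k\ge1$, $n\ge2$ and $\delta\in(0,1/2]$, there is an $(n,k)$-protocol with the following property. For every reward $r$, with probability at least $1-\delta$,*
$$\max_{\pi\in\mathcal H}\big|\hat{\mathcal L}(\pi)-\mathcal L_h(\pi)\big|\le\varepsilon_n:=C\log^5(n)\Big(\frac{\chi\log(|\mathcal H|/\delta)}{n}\Big)^{\rho(k,p)} .$$
*On this event, a minimizer $\hat\pi$ of $\hat{\mathcal L}$ satisfies $\mathcal L_h(\hat\pi)\le\min_{\mathcal H}\mathcal L_h+2\varepsilon_n$.*

For bounded, Lipschitz parametric classes like those of Melnyk et al. (2024), this gives an analogue of their parametric rate.

**Corollary 1.** *Let $h$ have order $p$. Let $\Theta$ lie in a Euclidean ball of radius $r_0$ in $\mathbb R^{d_\theta}$. Suppose that $\log w_{\pi_\theta}(x,y)$ is at most $M_0$ and is $L'$-Lipschitz in $\theta$ for all $(x,y)$. Then an $(n,k)$-protocol returns $\hat\theta$ such that, with probability at least $1-\delta$,*
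$$\mathcal L_h(\pi_{\hat\theta})-\inf_{\theta\in\Theta}\mathcal L_h(\pi_\theta)\le C\log^5(n)\Big(\frac{e^{M_0}\big(d_\theta\log(1+2r_0n)+\log(1/\delta)\big)}{n}\Big)^{\rho}+\frac{\Lambda L'}{n}.$$
*For the logistic, squared hinge and least squares costs, $\rho=1/2$ already when $k=1$.*

The dependence on $n$, $k$, $p$, $\chi$ and $|\mathcal H|$ in Theorem 1 is optimal up to logarithms.

**Theorem 2 (Matching Lower Bound).** *Let $h(z)=(-z)_+^p$ with $p\in[1,2]$. Let $k,d\ge1$, $K\ge2$ and $n\ge dK$ be integers. There are a prompt distribution, a reference policy and a class $\mathcal H$ with $|\mathcal H|=K^d$ and $\chi=2K$ for which the following holds in either feedback model. For every $(n,k)$-protocol returning $\hat\pi\in\mathcal H$, there is a reward with $\min_{\mathcal H}\mathcal L_h=0$ and*
$$\mathbb E\,\mathcal L_h(\hat\pi)\ge\frac{c}{\log^9n}\Big(\frac{dK}{n}\Big)^{\rho(k,p)} .$$

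To compare the theorems, consider classes of size at most $H$ and coverage at most $\chi$, where $4\le\chi\le H$ and $n\ge\chi\log H$. Take $K=\lfloor\chi/2\rfloor$ and $d=\lfloor\log H/\log K\rfloor$. Then $c\chi\log H/\log n\le dK\le n$, which gives the rate in the abstract. In particular, for fixed $k$ and the cost $(-z)_+^p$, the parametric rate is attainable up to logarithms if and only if
$$p\ge1+\frac1{2^{k+1}-2}.$$

Repeated labels cannot be avoided. The reason is the moment obstruction familiar from Tian et al. (2017).

**Proposition 1 (Bounded Repetition).** *Let $h(z)=(-z)_+^p$, and take the class of Theorem 2 with $d=1$ and $K=2$. Suppose that an unpaired protocol returning $\hat\pi\in\mathcal H$ labels each response at most $T\ge1$ times. Then, whatever $n$ and $k$ are, some reward has $\min_{\mathcal H}\mathcal L_h=0$ and $\mathbb E\,\mathcal L_h(\hat\pi)\ge(T+1)^{-p}/10$. The same holds with $T=1$ for a paired protocol that uses each response in at most one comparison.*

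**Remark 1.** Under the cost $(-z)_+^p$, the reference itself has zero violation. The lower bounds concern the choice among candidate policies that do not include it. Theorem 1 also covers costs with a margin or a linear term, which reward strict improvement over the reference.

## 5 Conclusion

Given independent repeated labels and coverage of the policy class, per-prompt distributional alignment with a bounded human reward is possible without a reward model. For the smooth costs of AOT, one offline batch achieves the parametric rate up to logarithms. For power costs, Theorems 1 and 2 give the exact exponent as a function of the smoothness of the penalty and the number of annotation rounds.

## Appendix A. Limitations

The results count labels. They do not make minimization over $\mathcal H$ computationally efficient, and we report no experiments. The paired model assumes the Bradley–Terry link. Some responses receive a number of labels polynomial in $n$. The logarithmic factors are not optimized, and the lower bound is proved only for power costs and for selection within $\mathcal H$.

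## Appendix B. Proofs for Section 3

**Proof of Lemma 1.** Regard $h''$ as a measure on $(-1,1)$, of mass at most $2\Lambda$. On $[-1,1]$,
$$h(z)=h(1)-h'(1-)(1-z)+\int(s-z)_+\,h''(ds).$$
The 1-bump $g=\mathbb 1_{[1,2]}$ has $h_g(z)=3/2-z$ there, so one triple and the constant $c_0$ account for the affine part.

If $p>1$, consider the intervals $z_0\pm(\lambda,2\lambda]$ for the powers of two $\lambda\in[\lambda_0,1]$. On each of them $h''\le\Lambda\lambda^{p-2}$. Hence the restriction of $h''$ is $\Lambda\lambda^{p-1}$ times a $\lambda$-bump.

The rest of $h''$, which is all of it when $p=1$, has mass $a\le C\lambda_0^{p-1}$. If $a>0$, draw $s$ from its normalization and take $g=\lambda_0^{-1}\mathbb 1_{[s,s+\lambda_0]}$ with coefficient $a$. Since $|h_g(z)-(s-z)_+|\le\lambda_0$, the error is at most $a\lambda_0$. ∎

**Proof of Lemma 2.** *Part 1.* Write $F=F_\nu$ and $G=F_{\nu'}$. Computing the area of $\{(\tau,u):Q_\nu(\tau)\le u<Q_{\nu'}(\tau)+a\}$ in two ways gives
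$$\int_0^1(a-Q_\nu+Q_{\nu'})_+\,d\tau=\int\big(F(u)-G(u-a)\big)_+\,du .$$
Integrating against $g(a)\,da$ yields
$$\mathsf{OT}_{h_g}(\nu,\nu')=\iint(F(u)-G(v))_+\,g(u-v)\,dv\,du .$$
The integrand vanishes unless $u\in[-1,3]$. Each such $u$ belongs to $I$ with probability $\lambda/5$, and then $g(u-v)\ne0$ forces $v\in I'$. This proves the identity. The bound $\Psi\le1$ follows from $\int g\le1$.

*Part 2.* First let $\tilde F,\tilde G$ be nondecreasing, and put $S=\{(u,v)\in I\times I':F(u)>G(v)\}$. Define
$$a(u)=\int\mathbb 1_S(u,v)\,g(u-v)\,dv,\qquad b(v)=\int\mathbb 1_S(u,v)\,g(u-v)\,du .$$
Since $(\tilde F(u)-\tilde G(v))_+\ge\mathbb 1_S\cdot(\tilde F(u)-\tilde G(v))$,
$$\Psi(F,G)-\Psi(\tilde F,\tilde G)\le\frac1\lambda\int_I(F-\tilde F)\,a-\frac1\lambda\int_{I'}(G-\tilde G)\,b .$$
By monotonicity of $F$ and $G$, there are nondecreasing maps $\phi:I\to I'$ and $\psi:I'\to I$ such that
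$$a(u)=\int_{u-\phi(u)}^\infty g,\qquad b(v)=\int_{\psi(v)-v}^{t+\lambda-v}g .$$
Both functions take values in $[0,1]$. Because $g\le1/\lambda$, $|I|=\lambda$ and $|I'|=2\lambda$, their total variations are at most $3$ and $5$. Integrating by parts, and then exchanging the two pairs, gives
$$|\Psi(F,G)-\Psi(\tilde F,\tilde G)|\le6\|F-\tilde F\|_I+6\|G-\tilde G\|_{I'} .$$

It remains to show $\|\hat F^\uparrow-F\|_I\le2\|\hat F-F\|_I$, which is Marshall's lemma. Let $\Phi$ and $\hat\Phi$ be the primitives of $F$ and $\hat F$ from the left end of $I$, and let $e=\sup_I|\Phi-\hat\Phi|\le\lambda\|\hat F-F\|_I$. The function $\Phi-e$ is a convex minorant of $\hat\Phi$. The greatest convex minorant therefore lies between $\Phi-e$ and $\Phi+e$, which proves the claim. The same argument applies on $I'$. ∎

## Appendix C. Proof of the Upper Bound

By Hoeffding's inequality, and because $\sigma^{-1}$ is Lipschitz on $[\sigma(-1),\sigma(1)]$, a measurement at precision $\eta$ differs from $z(y)$ by more than $\eta$ with probability at most $2e^{-cC_0J}$. We first analyze an *ideal run*, which has no label cap and in which every such failed measurement is replaced by the rounding of $z(y)$. All its measurements meet their precision, and its probes are independent given the site.

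Let $F_j^\pi$ be the distribution function of the ideal $R_j$, given the site, when $y\sim\pi(\cdot|x)$ and no screening is applied. In particular $F_0^\pi(u)=\mathbb 1\{u\ge0\}$.

**Lemma 3.** *An ideal experiment of size $m$ at a random site uses at most $CC_0kJ^2\kappa(\lambda)m$ labels in expectation. For each $\pi\in\mathcal H\cup\{\pi_{\rm ref}\}$,*
$$\mathbb E\|\hat F^\pi-F_J^\pi\|^2\le CJ^2\chi/m .$$

*Proof.* Since $t$ is uniform and independent of $(x,y_0,g,y)$,
$$\mathbb P\big(\operatorname{dist}(z(y),W)\le a\ \big|\ x,y_0,g,y\big)\le\lambda+a. \tag{2}$$

*Screening introduces no bias.* If a probe of level $j$ drops $y$ in round $l$, then $\operatorname{dist}(z(y),W)>2\eta_l\ge2^{1-j}$. Both $R_j$ and $R_{j-1}$ would lie within $2^{1-j}$ of $z(y)$, so their indicators would agree on $W$. Hence, on $W$,
$$\mathbb E[w_\pi\Delta_j\mid\xi]=F_j^\pi-F_{j-1}^\pi .$$

*Cost.* A response that survives round $l$ has $\operatorname{dist}(z(y),W)\le4\eta_l$. By (2), this has probability at most $5\eta_l$. By (1) and $\mu^24^j\ge1$, the expected cost of the probe is at most
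$$CC_0J\Big(\sum_{l=1}^{k-1}\frac{\eta_{l-1}}{\eta_l^2}+\eta_{k-1}4^j\Big)\le CC_0Jk\,A\mu^24^j=CC_0Jk\,\frac{\kappa(\mu)}{v_j}.$$
Now use $\kappa(\mu)\le\kappa(\lambda)$ and $n_j\le2mv_j$, and sum over at most $J$ levels.

*Error.* The function $\Delta_j$ is bounded by $1$. It is supported on an interval of length at most $3\cdot2^{-j}$ lying within $2^{1-j}$ of $z(y)$. Therefore
$$\|\Delta_j\|\le\frac{3\cdot2^{-j}}{\mu}\,\mathbb 1\{\operatorname{dist}(z(y),W)\le2^{1-j}\}.$$
Together with (2), this gives
$$\mathbb E\|w_\pi\Delta_j\|^2\le C\chi v_j. \tag{3}$$

Nemirovski's inequality (Dümbgen et al., 2010) states that independent centered vectors in $\mathbb R^q$, $q\ge3$, satisfy
$$\mathbb E\Big\|\sum_iV_i\Big\|_\infty^2\le2e\log q\,\sum_i\mathbb E\|V_i\|_\infty^2 .$$
Our functions jump only on the grid $2^{-J}\mathbb Z\cap[-1,1]$. Given the site, $\|\cdot\|$ is thus a maximum of at most $C4^J$ absolute values of linear functionals. Apply the inequality conditionally on the site, then average and use (3):
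$$\mathbb E\big\|\hat F^\pi-\mathbb E[\hat F^\pi\mid\xi]\big\|^2\le CJ\sum_j\frac{\chi v_j}{n_j}\le\frac{CJ^2\chi}{m}.$$

On $W$, the difference $F_J^\pi-\mathbb E[\hat F^\pi\mid\xi]$ is the sum of $F_j^\pi-F_{j-1}^\pi$ over the levels with $v_j<1/m$. By Jensen's inequality and (3), each term has root mean square norm at most $C\sqrt{\chi v_j}$. Since $v_{j+1}\le v_j/2$, these bounds sum to at most $C\sqrt{\chi/m}$. ∎

**Proof of Theorem 1.** *One scale.* Fix $\pi$ and a triple $i$. We have $\kappa(\lambda_i)\le\lambda_0^{-1}\le N$, so $M_i\ge1$. Put $\Psi^*=\Psi(F_J^\pi,F_J^{\pi_{\rm ref}})$, a function of the site. Lemmas 2 and 3 give
$$\mathbb E(Z_m-\Psi^*)^2\le CJ^2\chi/m .$$
This also holds for $Z_{1/2}=0$, since $\Psi^*\in[0,1]$.

Each $S_{i,m}$ therefore has variance at most $CJ^2\chi/M_i$. There are at most $2J+1$ of them, they are independent, and their means sum to $\mathbb EZ_{M_i}$. Hence
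$$\mathbb E\Big(\sum_mS_{i,m}-\mathbb E\Psi^*\Big)^2\le\frac{CJ^3\chi\,\kappa(\lambda_i)}{N}.$$

Replacing $z(y)$ by $R_J$ moves every quantile by at most $2^{-J}$, and the anchor cancels in differences of quantiles. By Lemma 2(1), $5\,\mathbb E\Psi^*$ is thus within $2^{1-J}$ of $\mathbb E\,\mathcal L_{h_{g_i}}(\pi)$.

*Summing the scales.* The functional $\mathcal L_h$ is linear in $h$. By Lemma 1, the root mean square error of the ideal $\tilde{\mathcal L}(\pi)$ is at most
$$C\lambda_0^p+CJ2^{-J}+CJ^{5/2}\max_{\lambda_0\le\lambda\le1}\lambda^{p-1}\sqrt{\chi\kappa(\lambda)/N}.$$
The expression being maximized equals $\lambda^{p-1/(2\alpha_k)}\sqrt{\chi/N}$, so it is largest at an endpoint. At $\lambda=1$ it equals $\sqrt{\chi/N}$. At $\lambda=\lambda_0$ it is at most $\lambda_0^p\le4(\chi/N)^{p\alpha_k}$. The root mean square error is therefore at most
$$CJ^{5/2}(\chi/N)^{\rho}. \tag{4}$$

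If more than $J$ rounds are available, use only $J$ of them. Since $N^{1/2-\alpha_J}\le2$, the bound (4) remains valid with the original exponent.

*From the ideal run to the actual run.* By Lemma 3, the expected number of labels in an ideal run is at most $CC_0kJ^4N\le CC_0J^5N$. The probability that some measurement needs replacing is at most this quantity times $2e^{-cC_0J}$. Fix $C_0$ so large that this is below $1/16$ for all $J\ge1$.

By Markov's inequality, there is then a constant $C_1$ such that the ideal run exceeds $C_1J^5N$ labels with probability at most $1/16$. Its error exceeds four times (4) with probability at most $1/16$. So if $n/B\ge C_1J^5N$, an actual run has error at most four times (4) with probability at least $13/16$.

Take $B=\lceil6\log(|\mathcal H|/\delta)\rceil$. By Hoeffding's inequality and a union bound, the median has this accuracy for all $\pi\in\mathcal H$ with probability at least $1-\delta$.

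Finally, let $J\ge1$ be the largest integer with $C_1BJ^54^J\le n$. Then $J\le\log_2n$ and $N\ge cn/(B\log^5n)$, and (4) gives the stated bound. If there is no such $J$, or if $N<\chi$, then $\varepsilon_n\ge\Lambda$ for a large enough $C$, and the constant estimate $h(0)$ suffices. ∎

**Proof of Corollary 1.** We have $\mathbb Ew_\pi^2\le e^{M_0}\mathbb Ew_\pi=e^{M_0}$. Apply Theorem 1 to a $1/n$-net of $\Theta$ with at most $(1+2r_0n)^{d_\theta}$ points. Parameters within $1/n$ of each other give policies within total variation $L'/n$ at every prompt. Rewards lie in $[0,1]$, so their quantile functions are within $L'/n$ in $L^1$. Their violations thus differ by at most $\Lambda L'/n$. ∎

## Appendix D. Proofs of the Lower Bounds

Throughout this appendix, $h(z)=(-z)_+^p$. A *block* with base law $\nu_0$ is a pair of probability laws $(\nu^+,\nu^-)$ whose average is $\nu_0$. A *tester* flips coins whose hidden biases are independent draws from $\nu^+$ or $\nu^-$. It knows which of the two laws each coin comes from.

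**Lemma 4.** *For all $k\ge1$ and $n_0\ge2$, there are a base law $\nu_0$ on $[1/2,7/10]$ and two priors on blocks, called good and bad, with the following properties.*

1. *Under the good prior, $\nu^+$ always dominates $\nu_0$.*
2. *Under the bad prior, always $\mathsf{OT}_h(\nu^+,\nu_0)\ge c\,n_0^{-\rho}\log^{-8}n_0$.*
3. *For any tester with $k$ rounds and at most $n_0$ flips, the two laws of its transcript are within total variation $1/10$.*

*Proof.* By adjusting $c$, we may assume that $n_0$ exceeds a large absolute constant.

Suppose first that $\rho=1/2$ or $k>\log_2n_0$. Then $n_0^{-\rho}\le2n_0^{-1/2}$. Let $\nu_0$ be uniform on $\{1/2,7/10\}$, and put $\epsilon=n_0^{-1/2}/100$. Let $\nu^+$ give mass $1/2+\epsilon$ to $7/10$ in the good case, and $1/2-\epsilon$ in the bad case. The bad violation is $5^{-p}\epsilon$. Even if the bias of each flipped coin is revealed, the relative entropy is at most $20n_0\epsilon^2$. Pinsker's inequality gives property 3.

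Now suppose that $\rho=p\alpha_k$ and $k\le\log_2n_0$. All $o(1)$ terms below are as $n_0\to\infty$, uniformly in $k$ and in the tester.

*Step 1: the blocks.* Put
$$b=4\big\lceil(10^4n_0)^{\alpha_k}\big\rceil,\qquad D=\lceil10\log n_0\rceil,\qquad L=kD,\qquad\gamma=\frac1{5b(D+1)} .$$
Divide $[1/2,7/10)$ into $b$ equal bins with left endpoints $z_i$, and call the middle $b/2$ bins *central*. Each bin has a parameter $\theta_i\in[-\sqrt2,\sqrt2]$, which is zero for noncentral bins.

To sample from $\nu^\pm$, draw a uniform bin $i$ and an independent $S\sim\mathrm{Bin}(D-1,1/2)$. Then draw a bit $\zeta$ with
$$\mathbb P(\zeta=1\mid i,S)=\tfrac12\pm\tfrac18\big(1+\theta_i(-1)^S\big),$$
and output $z_i+\gamma(S+\zeta)$. The average $\nu_0$ corresponds to a fair bit and does not depend on $\theta$. For $0\le l\le D$,
$$(F_{\nu_0}-F_{\nu^+})(z_i+\gamma l)=\frac{\mathbb P(S=l)}{8b}\big(1+\theta_i(-1)^l\big).$$
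So $\nu^+$ dominates $\nu_0$ when all $|\theta_i|\le1$. Moreover, differences of quantiles are integer multiples of $\gamma$, so
$$\mathsf{OT}_h(\nu^+,\nu_0)\ge\gamma^{p-1}\int(F_{\nu^+}-F_{\nu_0})_+\ge\frac{\gamma^p}{16b}\sum_i(\theta_i-1)_+ . \tag{5}$$

*Step 2: the priors.* Let $R=1/\cos(\pi/(2L))$, which lies in $[1+L^{-2},\sqrt2]$. Let $U$ be uniform on $\{0,\dots,2L-1\}$. The central parameters are independent, each distributed as
$$R\cos\frac{\pi(U+1/2)}{L}\quad\text{(good)},\qquad R\cos\frac{\pi U}{L}\quad\text{(bad)}.$$
Both grids of angles integrate trigonometric polynomials of degree less than $2L$ exactly. Hence the two laws have the same moments up to order $2L-1$.

The good law is supported on $[-1,1]$, which gives property 1. The bad law equals $R$ with probability $1/(2L)$. With probability $1-o(1)$, at least $b/(8L)$ bins therefore have $\theta_i=R$. On that event, (5) is at least
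$$\frac{\gamma^p}{128L^3}\ge c\,n_0^{-p\alpha_k}\log^{-8}n_0 .$$
Conditioning the bad prior on this event gives property 2 and changes the law of the transcript by $o(1)$. It remains to prove property 3 for the unconditioned priors, with $o(1)$ in place of $1/10$.

*Step 3: the likelihood.* We may assume that the tester is deterministic and has $n_0$ coins of each type. After it finishes, append the bin $i(e)$ of every coin $e$ to the transcript. Given its bin, the probability of the string observed from coin $e$ is $A_e+\theta_{i(e)}B_e$, where $A_e>0$ and $B_e$ do not depend on $\theta$. An augmented transcript consistent with the tester has probability
$$\prod_e b^{-1}\big(A_e+\theta_{i(e)}B_e\big). \tag{6}$$
Put $T=b^2/512$. Call a coin *heavy* if it is flipped at least $T$ times, and *light* otherwise.

*Step 4: light coins carry almost no information.* Let $P_q$ be the law of $\lfloor T\rfloor$ flips with bias $q$. For strings of this length,
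$$B_e=\pm\tfrac18\,\mathbb E\big[(-1)^S\big(P_{z_i+\gamma(S+1)}-P_{z_i+\gamma S}\big)\big].$$
Up to sign, this is $2^{-D-2}$ times the $D$-th finite difference of $q\mapsto P_q$ with step $\gamma$.

The ratio $(\partial_q^DP_q)/P_q$ equals $D!$ times the $D$-th elementary symmetric polynomial of the variables $(\text{flip}-q)/(q(1-q))$. These variables are independent and centered, with variance at most $5$. By Cauchy–Schwarz,
$$\|\partial_q^DP_q\|_1\le D!\Big(\binom{\lfloor T\rfloor}{D}5^D\Big)^{1/2}\le(5DT)^{D/2}.$$
Summing over strings, we obtain $\|B_e\|_1\le(5DT\gamma^2)^{D/2}\le2^{-D}$.

Generate the flips of each coin in advance. When $\theta=0$, the ratio $B_e/A_e$ along successive prefixes is a martingale. By Doob's inequality, its absolute value exceeds $n_0^{-2}$ within $\lfloor T\rfloor$ flips with probability at most $n_0^22^{-D}$. For any $\theta$, the law of a coin has density at most $2$ with respect to its law at $\theta=0$. A union bound over the $2n_0$ coins gives, for every $\theta$,
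$$\mathbb P_\theta\big(|B_e|\le n_0^{-2}A_e\text{ for all light coins}\big)=1-o(1). \tag{7}$$

*Step 5: few flips do not locate a coin.* Fix $\theta$, and consider a coin flipped $t$ times, where $t+1\le2T$. We claim that its posterior probability of lying in a given central bin is at most
$$9\sqrt{t+1}/b . \tag{8}$$

Let $\ell$ be the likelihood of its flips, and let $q$ maximize $\ell$ over the closure of the bin. On $[1/2,7/10]$ we have $(\log\ell)''\ge-12t$. Move from $q$ in a direction in which the derivative of $\log\ell$ is nonnegative, over a distance $1/(20\sqrt{t+1})$. This interval stays in $[1/2,7/10]$, and on it $\ell\ge e^{-0.015}\ell(q)$.

The interval contains at least $b/(4\sqrt{t+1})-2\ge b/(8\sqrt{t+1})$ whole bins, each of prior mass $1/b$. Bayes' rule now gives (8).

*Step 6: $k$ rounds cannot gather many heavy coins in one bin.* Define $\Gamma$ by $\Gamma^{2-2^{1-k}}=T$, and put $t_j=\Gamma^{2-2^{1-j}}$. Then
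$$t_0=1,\qquad t_k=T,\qquad t_j=\Gamma\sqrt{t_{j-1}},\qquad b\Gamma\ge\frac{b^{1/\alpha_k}}{512}\ge13n_0 .$$
Say that a coin *crosses in round $j$* if $j$ is the first round after which it has at least $t_j$ flips. Every heavy coin crosses in some round. At most $n_0/t_j$ coins cross in round $j$. They are determined by the earlier answers, and each had fewer than $t_{j-1}$ flips before that round.

Given $\theta$ and the earlier answers, the coins are independent, because the likelihood factorizes. By (8), the conditional expected number of coins that cross in round $j$ and lie in a given central bin is at most
$$\frac{n_0}{t_j}\cdot\frac{9\sqrt{2t_{j-1}}}{b}\le\frac{13n_0}{b\Gamma}\le1 .$$
A sum of independent indicators with mean at most $1$ reaches $D$ with probability at most $1/D!$. A union bound over rounds and bins gives, for every $\theta$,
$$\mathbb P_\theta\big(\text{each central bin has at most }L\text{ heavy coins}\big)\ge1-\frac{kb}{D!}=1-o(1). \tag{9}$$

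*Step 7: conclusion.* Both events in (7) and (9) are determined by the augmented transcript. Fix a transcript in both. Replacing each light factor of (6) by $A_e/b$ changes (6) by a factor $1+O(1/n_0)$, uniformly in $\theta$. The result is a polynomial of degree at most $L$ in each central $\theta_i$, nonnegative on the parameter range. By Step 2, it has the same expectation under both priors.

The two probabilities of this transcript therefore have ratio $1+O(1/n_0)$. Such transcripts have total probability $1-o(1)$ under each prior, so the total variation distance is $o(1)$. ∎

**Proof of Theorem 2.** *The instance.* Let the prompt be uniform on $\{1,\dots,d\}$. Let the reference be uniform on the response space $\{1,\dots,K\}\times\{+,-\}\times[0,1)$. For each $a\in\{1,\dots,K\}^d$, the class contains the policy that is uniform on $\{a_x\}\times\{+\}\times[0,1)$ at prompt $x$. Then $|\mathcal H|=K^d$ and $\mathbb Ew_\pi^2=2K$.

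Put
$$n'=2n\lceil C_2\log n\rceil,\qquad n_1=20n'/d,\qquad n_0=\lceil20n_1/K\rceil,$$
with $C_2$ a large constant. Independently at each prompt, choose one of the $K$ indices uniformly. Give it a good block from Lemma 4, and give the other indices independent bad blocks.

For now, suppose that each newly queried response receives an independent bias from the law $\nu^+$ or $\nu^-$ of its block, according to its sign. We call this the *coin model*.

*Finding the good block.* Consider a protocol with $k$ rounds and $n'$ flips. We show that it selects the good block with probability at most $0.7$, on average over prompts.

On average over $x$, the protocol spends more than $n_1$ flips at $x$ with probability at most $1/20$. Fix $x$, and make the protocol abort before it exceeds this amount. Let $\mathbb P_a$ be the law when block $a$ is the good one at $x$, and $\mathbb P_0$ the law when all blocks at $x$ are bad. The other prompts are drawn as before.

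Let $E_a$ be the event that the modified protocol selects $a$ at $x$, or spends more than $n_0$ flips on that block. A tester with $k$ rounds and $n_0$ flips can decide $E_a$ by simulating all other blocks. Lemma 4 gives
$$\frac1K\sum_a\mathbb P_a(E_a)\le\frac1{10}+\frac1K\sum_a\mathbb P_0(E_a)\le\frac1{10}+\frac1K+\frac{n_1}{Kn_0}\le0.65 .$$
Adding the probability of aborting proves the claim.

*The two feedback models.* In the unpaired model, let the reward of a response be its bias $q$. In the paired model, let it be $\sigma^{-1}(q)\in[0,1]$. This map is increasing with slope at least $4$, so it preserves dominance and does not decrease violations.

To simulate a comparison of distinct responses with biases $q$ and $q'$, flip both coins $\lceil C_2\log n\rceil$ times in the same round. The winner is the coin that shows $1$ at the first disagreement. Given a disagreement, the first coin wins with probability
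$$\frac{q(1-q')}{q(1-q')+q'(1-q)}=\sigma\big(\sigma^{-1}(q)-\sigma^{-1}(q')\big).$$
A comparison of a response with itself is a fair bit. Each pair of flips disagrees with probability at least $0.4$. For large $C_2$, the whole protocol is thus simulated with $n'$ flips and total variation error at most $1/20$.

*From the coin model to a fixed reward function.* For each prompt, block and sign, cut $[0,1)$ into $G$ equal cells. Permute the cells uniformly at random, rotate each by an independent uniform amount, and apply the quantile function of the corresponding law $\nu^\pm$. This defines a measurable bias function with exactly the required law. In particular, the biases under the reference have law $\nu_0$ at every prompt.

In the coin model, generate each bias by applying the quantile function to a fresh uniform variable. The two models can be coupled until two distinct queried responses of the same group share a cell, or two of these uniform variables do. A run involves at most $2n$ responses. For a fixed protocol, the probability of such a coincidence therefore tends to zero as $G\to\infty$. Choose $G$ so that it is at most $1/20$.

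The protocol now selects a bad block on at least a fraction $1-0.7-0.1=0.2$ of the prompts in expectation. The policy that selects all the good blocks has zero violation. Since $n_0\le Cn\log n/(dK)$, Lemma 4(2) gives the stated bound on average over the random reward. It therefore holds for some fixed reward. ∎

**Proof of Proposition 1.** Put $D=T+1$, and let $\nu_0$ be the law of $S/D$ with $S\sim\mathrm{Bin}(D,1/2)$. The good block is $(\nu_0,\nu_0)$. In the bad block, $\nu^+$ and $\nu^-$ are the laws of $S/D$ conditioned on $S$ being even and odd. In both feedback models, use these values directly as rewards.

The $D$-th finite difference annihilates polynomials of degree at most $T$. Hence the three laws have the same first $T$ moments, and $T$ labels of a fresh response have the same distribution under each. For $T=1$, all three laws are symmetric about $1/2$, so a comparison of two fresh responses is a fair bit. In either case the transcript in the coin model is independent of which block is good.

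For the bad block,
$$(F_{\nu^+}-F_{\nu_0})(l/D)=(-1)^l\binom{D-1}{l}2^{-D},$$
and the positive terms sum to $1/4$. As in (5), its violation is at least $D^{-p}/4$. Passing to a fixed reward function as above, the protocol selects the bad block with probability at least $0.45$ for some reward. Its expected violation is then at least $D^{-p}/10$. ∎
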